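# The Partition Function of the Coulomb Gas of Charges 1 and 2 on a Circle at β = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the canonical partition function of $N_1$ unit charges and $N_2$ double charges on a circle, at inverse temperature $\beta=2$, for all $N_1$ and $N_2$. At fixed total charge $M$ its generating function is a tridiagonal determinant with weights $j(M^2-j^2)/3$. Hence the Lee–Yang zeros are simple and negative, and in the thermodynamic limit the composition is an elliptic integral of the fugacity. The proof rests on a reciprocity law between total charges $M$ and $-M$, which holds at $\beta=2$ for arbitrary positive integer charges.

## 1 Introduction and Summary

The partition function of equal logarithmic charges on a circle is known at every temperature [1]. Mixtures are much harder. The classical solvable case is Forrester's gas of charges $+1$ and $+2$ at $\beta=1$ [2, 3]. Its pair exponents are $1,2,4$, and it reduces to a Pfaffian.

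Jokela, Järvinen and Keski-Vakkuri [4] studied mixtures of positive integer charges at $\beta=2$. Using confluent Vandermonde determinants, they wrote the canonical partition function $Z_{\rm C}$ as a signed sum over pairs of permutations. Berezin integral representations were found later [5]. These expressions are general, but they leave even the mixture of charges $+1$ and $+2$, with exponents $2,4,8$, unevaluated. The closed forms known to us for that mixture require $N_1\le1$ or $N_2\le1$, where Selberg's integral applies. In addition, a formula for $N_2=2$ was inferred from computed values in [6].

We ask what happens to these partition functions when the total charge $M$ is made negative. The question makes sense because they turn out to be polynomials in $M$. The answer is that $M\to-M$ replaces their generating function by its *reciprocal*, up to signs of the fugacities (Theorem 1).

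For charges $+1$ and $+2$ this constraint is strong enough to solve the model. We prove that at $\beta=2$, with $M=N_1+2N_2$,

$$
Z_{\rm C}(N_1,N_2)=\sum_{\substack{0<j_1<\dots<j_{N_2}<M\\ j_{i+1}-j_i\ge2}}\ \prod_{i=1}^{N_2}\frac{j_i\,(M^2-j_i^2)}{3}. \tag{1}
$$

From (1) we obtain the free energy of the mixture at every composition, and the asymptotics of $Z_{\rm C}$ including the prefactor. For general integer charges, reciprocity resums the grand canonical series at large unit-charge fugacity, order by order in the other fugacities. It also proves the late-time decay bound conjectured in [6].

All results are restricted to $\beta=2$ and to a circle without external field. We do not compute correlation functions, and we obtain no analogue of (1) for charges above $2$.

The main tool is Ehrhart–Macdonald reciprocity [7], used much as in the enumeration of magic squares [8]. Lattice point counting has been applied to other Coulomb gas and random matrix questions in [9].

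Section 2 fixes the notation. Section 3 explains the reciprocity law, whose general proof is in appendix A. Formula (1) is derived in section 4. Section 5 treats the thermodynamic limit, with the estimates in appendix B, and section 6 treats the grand canonical ensemble. Section 7 contains a numerical example.

## 2 Setup

Particles with positive integer charges $q_i\le n_{\max}$ sit at the points $z_i=e^{it_i}$. At $\beta=2$ their Boltzmann weight is

$$
W=\prod_{i<j}|z_i-z_j|^{2q_iq_j}.
$$

If $N_n$ of them have charge $n$, then

$$
Z_{\rm C}(N_1,\dots,N_{n_{\max}})=\frac1{\prod_nN_n!}\int\prod_i\frac{dt_i}{2\pi}\;W .
$$

Dyson's integral [1] gives the values for the pure gases,

$$
Z_{\rm C}(N,0)=1,\qquad Z_{\rm C}(0,k)=\frac{(4k)!}{k!\,24^k}. \tag{2}
$$

We describe the multiply charged particles by $\nu=(N_2,\dots,N_{n_{\max}})$. We write $y^\nu=\prod_{n\ge2}y_n^{N_n}$ and $\nu!=\prod_{n\ge2}N_n!$, and set

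$$
K_\nu=\sum_{n\ge2}nN_n,\qquad S_\nu=\sum_{n\ge2}n^2N_n,\qquad d_\nu=\sum_{n\ge2}(n^2-1)N_n .
$$

The partition function at total charge $M\ge0$ is the polynomial

$$
Z_M(y)=\sum_{\nu:\,K_\nu\le M}Z_{\rm C}(M-K_\nu,\nu)\,y^\nu . \tag{3}
$$

Since $Z_M(0)=1$, it has a formal logarithm,

$$
\log Z_M(y)=\sum_{\nu\ne0}B_\nu(M)\,y^\nu . \tag{4}
$$

The grand canonical partition function with fugacities $\hat z_n$ is the formal series

$$
Z_{\rm G}=\sum_{M\ge0}z^MZ_M(y),\qquad z=\hat z_1,\quad y_n=\hat z_n/\hat z_1^{\,n}. \tag{5}
$$

## 3 $Z_{\rm C}$ at negative total charge

We first integrate out the unit charges. Label the multiply charged particles by $i=1,\dots,k$, and let

$$
E=\{(i,a):1\le i\le k,\ 0\le a<q_i\},\qquad |E|=K_\nu .
$$

To each $e=(i,a)\in E$ attach the vector $v_e\in\mathbb C^M$ with components

$$
v_e(x)=\frac1{a!}\Big(x-\frac{M-1}2\Big)^{a}z_i^{\,x},\qquad x=0,\dots,M-1. \tag{6}
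$$

Suppose $N=M-K_\nu\ge0$, and put the unit charges at $\zeta_1,\dots,\zeta_N$. The confluent Vandermonde identity [4] states that $W=|\det A|^2$, where $A$ has the columns $\binom xa z_i^{x-a}$ for $(i,a)\in E$ and the columns $\zeta_l^{\,x}$. Multiplication by phases and unitriangular column operations turn the first group of columns into the $v_e$.

Now take the Laplace expansion along the $\zeta$ columns. The minors $\det(\zeta_l^{\,x})_{x\in X}$, for $N$-element sets $X$, are orthogonal on the torus and have squared norm $N!$. The $\zeta$ integral is therefore $N!$ times the sum of the squared moduli of the maximal minors of $(v_e)$. By the Cauchy–Binet formula,

$$
I_\nu(M):=\nu!\,[y^\nu]Z_M(y)=\int\prod_{i=1}^k\frac{dt_i}{2\pi}\ \det_{e,f\in E}\Big(\sum_{x=0}^{M-1}v_e(x)\overline{v_f(x)}\Big). \tag{7}
$$

Equation (7) also holds for $0\le M<K_\nu$. In that case the $v_e$ are linearly dependent, and both sides vanish.

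The simplest case is a single double charge. The Gram matrix in (7) is then diagonal, and

$$
Z_{\rm C}(M-2,1)=M\sum_{x=0}^{M-1}\Big(x-\frac{M-1}2\Big)^2=\frac{M^2(M^2-1)}{12}. \tag{8}
$$

This is an even polynomial in $M$. With several multiple charges $Z_{\rm C}$ need not have a parity, but its connected part does. The idea is that the integrals in (7) impose momentum conservation at each particle. The allowed momenta are the lattice points of a dilated polytope, and negative dilations count interior points. Appendix A carries this out and proves the following.

**Theorem 1.** *Let $\beta=2$, with arbitrary positive integer charges. For each $\nu\neq0$, the coefficient $B_\nu(M)$ agrees at all integers $M\ge0$ with a polynomial of degree at most $d_\nu+1$. This polynomial satisfies*

$$
B_\nu(-M)=(-1)^{d_\nu+1}B_\nu(M). \tag{9}
$$

*Consequently each coefficient of $Z_M(y)$ is a polynomial in $M$, and as formal power series*

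$$
Z_{-M}(y)=\frac1{Z_M(y^*)},\qquad y_n^*=(-1)^{n-1}y_n . \tag{10}
$$

To see how this is used, take two double charges. From (2) and (8) we know

$$
Z_1=1,\qquad Z_2=1+y,\qquad Z_3=1+6y,\qquad Z_4=1+20y+35y^2,
$$

where $y=y_2$. Hence $-2[y^2]\log Z_M$ takes the values $0,1,36,330$ at $M=1,2,3,4$. It is odd and has degree at most $7$, so it must be $\binom{2M+3}{7}$. Without any further integration we get

$$
Z_{\rm C}(M-4,2)=\frac12\left[\Big(\frac{M^2(M^2-1)}{12}\Big)^2-\binom{2M+3}7\right]. \tag{11}
$$

In general, the vanishing of $[y^\nu]Z_M$ for $0\le M<K_\nu$ expresses $B_\nu(M)$ there through lower coefficients. Parity turns these values into $2K_\nu-1$ conditions. They determine $B_\nu$ as soon as $2K_\nu-1\ge d_\nu+2$, that is,

$$
N_2\ge3+\sum_{n\ge3}(n^2-2n-1)N_n .
$$

So for any fixed set of higher charges, finitely many integrals determine $Z_{\rm C}$ for all $N_1$ and $N_2$. We next solve this recursion when there are no higher charges.

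## 4 $Z_{\rm C}$ and a tridiagonal determinant

In this section and the next, $n_{\max}=2$ and $y=y_2$. Put

$$
b_j=b(j,M)=\tfrac13\,j\,(M^2-j^2).
$$

Let $J_M$ be the symmetric $M\times M$ matrix whose only nonzero entries are

$$
(J_M)_{j,j+1}=(J_M)_{j+1,j}=\sqrt{b_j},\qquad 1\le j\le M-1 .
$$

Define $T_M(y)=\det(1+i\sqrt y\,J_M)$, with $T_0=1$. The leading principal minors of this determinant obey

$$
Q_0=Q_1=1,\qquad Q_{j+1}=Q_j+y\,b_j\,Q_{j-1},\qquad T_M=Q_M . \tag{12}
$$

Iterating (12) shows that the coefficient of $y^{N_2}$ in $T_M$ is the right-hand side of (1).

We claim that $T_M$ has the degree and parity properties of Theorem 1. Odd powers of $J_M$ have zero trace, so

$$
\log T_M(y)=\sum_{k\ge1}\frac{(-1)^{k-1}}{2k}\,y^k\operatorname{tr}J_M^{2k}. \tag{13}
$$

The trace is a sum over closed nearest-neighbour walks in $\{1,\dots,M\}$. A closed walk crosses each edge equally often in both directions. We may therefore assign the weight $b_j$ to each upward step $j\to j+1$, and the weight $1$ to each downward step.

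A closed walk on $\mathbb Z$ that starts in $\{1,\dots,M\}$ and leaves it must use the step $0\to1$ or the step $M\to M+1$. Since $b_0=b_M=0$, we may include such walks. Thus, for every $M\ge0$,

$$
\operatorname{tr}J_M^{2k}=\sum_{x=1}^M\varphi(x,M),\qquad
\varphi(x,M)=\sum_\omega\ \prod_{(l\to l+1)\in\omega}b(x+l,M).
$$

Here $\omega$ runs over all closed walks of length $2k$ on $\mathbb Z$ that start at $0$. Each has $k$ upward steps, so $\varphi$ is a polynomial of total degree at most $3k$.

The reflection $\omega\to-\omega$ replaces each label $l$ by $-l-1$. Together with $b(-j,-M)=-b(j,M)$, this gives

$$
\varphi(1-x,-M)=(-1)^k\varphi(x,M).
$$

Let $\Phi(n,M)$ be the polynomial with $\Phi(0,M)=0$ and $\Phi(n,M)-\Phi(n-1,M)=\varphi(n,M)$. Then $\operatorname{tr}J_M^{2k}=\Phi(M,M)$ has degree at most $3k+1$, and

$$
\Phi(-M,-M)=-\sum_{x=1}^M\varphi(1-x,-M)=(-1)^{k+1}\Phi(M,M). \tag{14}
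$$

For $k$ double charges $d_\nu=3k$, so this proves the claim.

We now show by induction on $k$ that $[y^k]Z_M=[y^k]T_M$ for all $M\ge0$. The case $k=0$ is clear. Let $k\ge1$, and suppose that all lower coefficients agree. Then

$$
\delta(M):=[y^k](Z_M-T_M)=[y^k](\log Z_M-\log T_M).
$$

By Theorem 1, (13) and (14), $\delta$ is a polynomial of degree at most $3k+1$ with $\delta(-M)=(-1)^{k+1}\delta(M)$.

Both $Z_M$ and $T_M$ have degree at most $M/2$ in $y$, so $\delta(M)=0$ for $0\le M<2k$. At $M=2k$ the sum in (1) has a single term,

$$
b_1b_3\cdots b_{2k-1}=\prod_{\substack{0<j<2k\\ j\ \rm odd}}\frac{(2k-j)\,j\,(2k+j)}3=\frac{(2k-1)!!\,(4k-1)!!}{3^k}=\frac{(4k)!}{k!\,24^k}.
$$

This is Dyson's value (2), so $\delta(2k)=0$ as well. By parity, $\delta$ vanishes at all $4k+1$ integers from $-2k$ to $2k$. Since $4k+1>3k+1$, it vanishes identically, and the induction is complete.

Finally, $J_M$ is real, symmetric and tridiagonal with nonzero off-diagonal entries, so its eigenvalues are real and simple. Its diagonal is zero, so its spectrum is symmetric about $0$. We have proved our main result.

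**Theorem 2.** *For charges $+1$ and $+2$ at $\beta=2$, formula (1) holds for all $N_1,N_2\ge0$. Equivalently,*

$$
Z_M(y)=\det\big(1+i\sqrt y\,J_M\big)=\prod_{l=1}^{\lfloor M/2\rfloor}(1+\mu_l^2\,y), \tag{15}
$$

*where the $\mu_l$ are the positive eigenvalues of $J_M$. In particular, all zeros of $Z_M$ are simple and negative.*

The weights $b_j$ were guessed from the third-order differential equation that Dorey and Tateo [10] associate with the $a_2^{(2)}$ integrable field theory. With $\vartheta=x\,d/dx$, the relevant case is

$$
\tfrac13\,\vartheta(M^2-\vartheta^2)\psi=(x+yx^2)\psi .
$$

For $j<M$ the coefficients of a power series solution $\psi=1+\dots$ are $Q_j/(b_1\cdots b_j)$, and $Z_M(y)$ is the obstruction at order $x^M$. The proof above does not use this connection.

## 5 The thermodynamic limit

The weights $b_j$ are of order $M^3$, which fixes the scale of the fugacity. Put

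$$
y=\frac{3\eta}{M^3},\qquad f(x)=x(1-x^2),
$$

so that $yb_j=\eta f(j/M)$. The coefficients of (12) now vary slowly, and the ratio $Q_{j+1}/Q_j$ follows the positive root of $\lambda^2=\lambda+\eta f$. This leads to the functions

$$
p(\eta)=\int_0^1\log\frac{1+\sqrt{1+4\eta f(x)}}2\,dx, \tag{16}
$$

$$
\rho(\eta)=\int_0^1\frac{dx}{\sqrt{1+4\eta\,x(1-x^2)}},\qquad
\sigma^2(\eta)=\int_0^1\frac{\eta f(x)\,dx}{(1+4\eta f(x))^{3/2}} . \tag{17}
$$

Differentiation gives $\eta\partial_\eta p=(1-\rho)/2$ and $(\eta\partial_\eta)^2p=\sigma^2>0$. The elliptic integral $\rho$ decreases strictly from $1$ to $0$ as $\eta$ runs from $0$ to $\infty$. The estimates in appendix B give the following.

**Theorem 3.** *Consider charges $+1$ and $+2$ at $\beta=2$, and let $M\to\infty$. Uniformly for $\eta$ in compact subsets of $(0,\infty)$,*

$$
\log Z_M(3\eta/M^3)=Mp(\eta)+O(1/M), \tag{18}
$$

*and the mean number of unit charges is $M\rho(\eta)+O(1)$.*

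*In the canonical ensemble, let $M=N_1+2N_2$ and define $\eta$ by $\rho(\eta)=N_1/M$. Uniformly for $N_1/M$ in compact subsets of $(0,1)$,*

$$
Z_{\rm C}(N_1,N_2)=\Big(\frac{M^3}{3\eta}\Big)^{N_2}\frac{e^{Mp(\eta)}}{\sqrt{2\pi M\sigma^2(\eta)}}\,\big(1+o(1)\big). \tag{19}
$$

After the scale factor $(M^3/3)^{N_2}$ is removed, $-M^{-1}\log Z_{\rm C}$ tends to $c\log\eta-p(\eta)$, where $c\in(0,\frac12)$ is the limit of $N_2/M$. This free energy is analytic in $c$, with second derivative $1/\sigma^2>0$. The two species therefore mix in all proportions, and there is no phase transition as the composition varies.

## 6 The grand canonical partition function

We return to general $n_{\max}$. The series (5) has no domain of absolute convergence when $n_{\max}\ge2$, as (2) already shows. Following [6], one can first sum over the unit charges and define

$$
G_\nu(z)=\sum_{M\ge0}z^M\,[y^\nu]Z_M(y).
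$$

By Theorem 1, $g(M)=[y^\nu]Z_M$ is a polynomial of degree at most $d_\nu+\sum_{n\ge2}N_n=S_\nu$. Apply $g(z\partial_z)$ to the expansions of $1/(1-z)$ at $0$ and at $\infty$. We find that $G_\nu$ is rational, that its only pole is at $z=1$ and has order at most $S_\nu+1$, and that

$$
G_\nu(z)=-\sum_{M\ge1}g(-M)z^{-M}\qquad(|z|>1).
$$

Inserting (10) gives, order by order in $y$,

$$
Z_{\rm G}=-\sum_{M\ge1}\frac{1}{z^M\,Z_M(y^*)} . \tag{20}
$$

The right-hand side also makes sense as a function. Fischer's inequality for the Gram determinant in (7) gives $I_{\nu+\nu'}\le I_\nu I_{\nu'}$. Hence, for nonnegative arguments,

$$
Z_M\ge1,\qquad 0\le\partial^\nu Z_M\le I_\nu(M)\,Z_M .
$$

Every derivative of $1/Z_M$ is then bounded by a polynomial in $M$, uniformly in the arguments. So (20) can be differentiated term by term, and we obtain the following.

**Theorem 4.** *Let $\beta=2$, with any finite set of positive integer charges, and let $|z|>1$. On the region where all $y_n^*\ge0$, the series (20) converges to a function that is smooth up to the boundary. Its Taylor coefficients at $y=0$ are the rational functions $G_\nu(z)$.*

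We do not claim that this is the only function with these Taylor coefficients.

Let $n$ be the largest charge occurring in $\nu\ne0$. For $M<n$ the polynomial $Z_M$ does not contain $y_n$, so (20) gives $G_\nu(z)=O(z^{-n})$ as $z\to\infty$. Equivalently,

$$
\sum_{N\ge0}Z_{\rm C}(N,\nu)\,z^N=\frac{h_\nu(z)}{(1-z)^{S_\nu+1}},\qquad \deg h_\nu\le S_\nu-K_\nu-n+1, \tag{21}
$$

where $h_\nu$ is a polynomial.

The form (21) and this value of the degree were conjectured from computer data in [6, eqs. (30), (32)]. They were used there to bound the corrections to the rolling tachyon disk partition function at late times, which correspond to $z\to-\infty$ at fixed $y$. Equation (21) proves that bound. Equality in the degree is equivalent to $[y^\nu]\,Z_n(y^*)^{-1}\ne0$, which we have not proved in general.

## 7 An example

For $M=7$ the weights are $(b_1,\dots,b_6)=(16,30,40,44,40,26)$. With one unit charge and three double charges, (1) has four terms:

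$$
Z_{\rm C}(1,3)=b_1b_3b_5+b_1b_3b_6+b_1b_4b_6+b_2b_4b_6=94864 .
$$

The full polynomial is

$$
Z_7(y)=1+196\,y+9484\,y^2+94864\,y^3,
$$

in agreement with (8) and (11). For $M=8$ the weights are $(21,40,55,64,65,56,35)$, and the ten admissible triples give $Z_{\rm C}(2,3)=799344$.

Multiplying by $N_1!\,N_2!$ gives $569184$, $113808$ and $9592128$ for $(N_1,N_2)=(1,3)$, $(3,2)$ and $(2,3)$. These are the values obtained by direct computation in [6, Table 1]. In general, (12) produces all the partition functions of total charge $M$ in $O(M^2)$ arithmetic operations.

## A Proof of the reciprocity law

**Expansion in graphs.** Write $e=(i(e),a(e))$ for $e\in E$. Given a permutation $\pi$ of $E$, form a directed multigraph on $\{1,\dots,k\}$ with one edge from $i(e)$ to $i(\pi e)$ for each $e$. Loops are allowed. Let $c(\pi)$ be its number of connected components.

Let $L_\pi\subset\mathbb R^E$ be the space of circulations, that is, edge weights with equal inflow and outflow at every vertex. Its dimension is

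$$
r=K_\nu-k+c(\pi).
$$

Vertex $i$ has in-degree and out-degree $q_i$, so the vector $\mathbf 1=(1,\dots,1)$ lies in $L_\pi$.

Expand the determinant in (7), with one summation variable $x_e$ for each factor. The exponent of $z_i$ is the outflow minus the inflow at $i$. The integrals therefore give

$$
I_\nu(M)=\sum_\pi\operatorname{sgn}(\pi)A_\pi(M),\qquad
A_\pi(M)=\sum_{x\in L_\pi\cap\{0,\dots,M-1\}^E}H_\pi\Big(x-\frac{M-1}2\mathbf 1\Big), \tag{22}
$$

where

$$
H_\pi(x)=\prod_{e\in E}\frac{x_e^{\,a(e)+a(\pi e)}}{a(e)!\,a(\pi e)!}
$$

is homogeneous of degree $\sum_iq_i(q_i-1)=S_\nu-K_\nu$.

Let $\mathcal P=L_\pi\cap[0,1]^E$. The incidence matrix of a directed graph is totally unimodular, so $\mathcal P$ has integer vertices [11]. It contains the centre $\frac12\mathbf 1$ of the cube. Hence it has dimension $r$, and its relative interior is $\mathcal P^\circ=L_\pi\cap(0,1)^E$.

**Weighted lattice sums.** The Ehrhart–Macdonald theorem [7] concerns a polytope $\mathcal Q$ of dimension $s$ with integer vertices. It states that the number of integer points in $m\mathcal Q$, for integers $m\ge0$, is a polynomial in $m$ of degree $s$. For $m\ge1$, the value of this polynomial at $-m$ is $(-1)^s$ times the number of integer points in the relative interior of $m\mathcal Q$.

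We need its standard weighted form. For any polynomial $\phi(x,m)$, the sum $F(m)=\sum_{x\in m\mathcal P\cap\mathbb Z^E}\phi(x,m)$ is a polynomial in $m\ge0$ of degree at most $r+\deg\phi$, and

$$
F(-m)=(-1)^r\sum_{x\in m\mathcal P^\circ\cap\mathbb Z^E}\phi(-x,-m),\qquad m\ge1. \tag{23}
$$

To check this, note that powers of $m$ factor out, so by linearity it suffices to take $\phi=\prod_e(1+x_e)^{\alpha_e}$. Apply the theorem to

$$
\mathcal Q=\{(x,u):x\in\mathcal P,\ \ 0\le u_{e,l}\le x_e\ \text{ for }1\le l\le\alpha_e\}.
$$

This polytope has dimension $r+\sum_e\alpha_e$. It is the convex hull of the points where $x$ is a vertex of $\mathcal P$ and $u_{e,l}\in\{0,x_e\}$, so its vertices are integral. Above an integer point $x\in m\mathcal P$ it has $\prod_e(x_e+1)^{\alpha_e}$ integer points after dilation by $m$. Above an integer point $x\in m\mathcal P^\circ$, exactly $\prod_e(x_e-1)^{\alpha_e}$ of them are interior, and there are no other interior points. This proves (23).

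**Parity.** Take $\phi(x,m)=H_\pi(x-\frac m2\mathbf 1)$. Then $A_\pi(M)=F(M-1)$ for $M\ge1$. For $M\ge0$, equation (23) with $m=M+1$ gives

$$
F(-M-1)=(-1)^{r+S_\nu-K_\nu}\sum_{x\in L_\pi\cap\{1,\dots,M\}^E}H_\pi\Big(x-\frac{M+1}2\mathbf 1\Big).
$$

Since $\mathbf 1\in L_\pi$, the shift $x\to x-\mathbf 1$ turns the last sum into $A_\pi(M)$. At $M=0$ the sum is empty, so $F(-1)=0=A_\pi(0)$.

Thus $A_\pi(M)=F(M-1)$ for all $M\ge0$. Since $r+S_\nu-K_\nu=d_\nu+c(\pi)$, we have

$$
\deg A_\pi\le d_\nu+c(\pi),\qquad A_\pi(-M)=(-1)^{d_\nu+c(\pi)}A_\pi(M). \tag{24}
$$

**Connected parts.** A permutation $\pi$ is specified by the partition of the particles into components, together with a connected permutation for each component. Both $\operatorname{sgn}(\pi)$ and $A_\pi$ factorize over components. The exponential formula, applied to $Z_M=\sum_\nu I_\nu(M)y^\nu/\nu!$, therefore yields

$$
B_\nu(M)=\frac1{\nu!}\sum_{\pi:\ c(\pi)=1}\operatorname{sgn}(\pi)A_\pi(M).
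$$

The degree bound and (9) now follow from (24). Finally $(-1)^{d_\nu}y^\nu=(y^*)^\nu$, so (9) says that $\log Z_{-M}(y)=-\log Z_M(y^*)$. This is (10), and Theorem 1 is proved.

## B Estimates for large total charge

All estimates below are uniform for $\eta$ in a compact subset of $(0,\infty)$.

**Proof of (18).** Put $x_j=j/M$ and $r_j=\log(Q_{j+1}/Q_j)\ge0$. By Theorem 2 and (12),

$$
\log Z_M=\sum_{j=0}^{M-1}r_j,\qquad r_0=0,\qquad r_j=\Psi(x_j,r_{j-1}),
$$

where $\Psi(x,r)=\log\big(1+\eta f(x)e^{-r}\big)$. For $r\ge-1$ we have

$$
|\partial_r\Psi|\le \frac{e\eta}{1+e\eta}<1 .
$$

Let $\lambda(x)=\frac12\big(1+\sqrt{1+4\eta f(x)}\big)$ and $u=\log\lambda$. These functions are smooth on $[0,1]$, and $\lambda(0)=\lambda(1)=1$. One checks that $\Psi(x,u)=u$ and $\partial_r\Psi(x,u)=-(\lambda-1)/\lambda$. Define

$$
v=\frac{(\lambda-1)\lambda'}{\lambda(2\lambda-1)},\qquad \tilde r_j=u(x_j)+\frac{v(x_j)}M .
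$$

The function $v$ solves $v=-\frac{\lambda-1}{\lambda}(v-u')$. Taylor's formula therefore gives

$$
\tilde r_j=\Psi(x_j,\tilde r_{j-1})+O(M^{-2}).
$$

Also $\tilde r_0=0$, and $\tilde r_j\ge-1$ for large $M$. The contraction bound then implies $r_j=\tilde r_j+O(M^{-2})$, uniformly in $j$.

Since $u(0)=u(1)=0$, the trapezoidal rule gives $\sum_{j=0}^{M-1}u(x_j)=Mp(\eta)+O(1/M)$. Moreover, $M^{-1}\sum_jv(x_j)=\int_0^1v\,dx+O(1/M)$. This integral vanishes, because $v$ is the derivative of a function of $\lambda$ and $\lambda(0)=\lambda(1)$. This proves (18).

**Proof of (19).** At fugacity $y$, the number $\mathcal N$ of double charges has the distribution

$$
\Pr(\mathcal N=k)=\frac{y^kZ_{\rm C}(M-2k,k)}{Z_M(y)}. \tag{25}
$$

By (15), $\mathcal N$ is a sum of $\lfloor M/2\rfloor$ independent Bernoulli variables. Its cumulants are the derivatives of $\log Z_M(3e^s/M^3)$ with respect to $s=\log\eta$, and each is $O(M)$.

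Hence the remainder $R(s)=\log Z_M(3e^s/M^3)-Mp(e^s)$ satisfies

$$
R=O(1/M),\qquad R''=O(M),\qquad R'''=O(M).
$$

A first difference with step $1/M$ gives $R'=O(1)$. A second difference with step $M^{-2/3}$ gives $R''=O(M^{1/3})$. The mean and variance of $\mathcal N$ are thus

$$
\bar{\mathcal N}=\tfrac12M\big(1-\rho(\eta)\big)+O(1),\qquad V=M\sigma^2(\eta)+O(M^{1/3}).
$$

The first formula gives the mean number $M-2\bar{\mathcal N}$ of unit charges stated in Theorem 3.

For any sum of independent Bernoulli variables, the local limit theorem (see [12]) states that

$$
\sup_k\Big|\sqrt{2\pi V}\,\Pr(\mathcal N=k)-e^{-(k-\bar{\mathcal N})^2/2V}\Big|\le\frac C{\sqrt V},
$$

with an absolute constant $C$. If $\rho(\eta)=N_1/M$, then $N_2=\bar{\mathcal N}+O(1)$. Therefore $\Pr(\mathcal N=N_2)\sim(2\pi M\sigma^2)^{-1/2}$. Substituting this and (18) into (25) gives (19).
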